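\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\renewcommand{\phi}{\varphi}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Valid}{\mathit{Valid}}
\newcommand{\Until}{\mathit{Until}}
\newcommand{\MaxPath}{\mathit{MaxPath}}

\begin{document}

\title{A Short Completeness Proof for Restricted Navigability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Deuser and Naumov proved that six axioms capture restricted navigability by an agent who has no memory and whose observations come from a fixed finite set. Their canonical model relies on special states that record partially executed instructions.

This article gives a shorter, self-contained proof. In the new canonical model the agent sees which room she is in, but does not know which maze she is in. Provable formulae hold in this model by definition, and a strategy for an unprovable one is defeated by a maze in which each instruction has at most two destinations. The same proof shows that the axioms are complete for finite deterministic systems.
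\end{abstract}

\section{Introduction}

A delivery robot may be able to read the number of every room it enters and still not know which of several buildings it is in. If the robot keeps no record of its past, then its next move depends on the current room number alone. Such a rule of behavior is called an {\em amnesic strategy}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
maze $m$ & $a$ & $b$ & $c$\\ \hline
instruction $0$ & $b$ & $b$ & $c$\\
instruction $1$ & $c$ & $a$ & $c$
\end{tabular}
\hspace{10mm}
\begin{tabular}{c|ccc}
maze $m'$ & $a$ & $b$ & $c$\\ \hline
instruction $0$ & $b$ & $b$ & $c$\\
instruction $1$ & $a$ & $c$ & $c$
\end{tabular}
\caption{Where each instruction leads from rooms $a$, $b$, and $c$.}\label{example table}
\end{table}

Table~\ref{example table} shows two mazes with the same three rooms. In both of them, instruction $0$ takes the agent from $a$ to $b$, and repeating instruction $1$ takes her from $b$ to $c$. Yet no amnesic strategy takes her from $a$ to $c$ in both mazes. A strategy that uses instruction $0$ in room $a$ never leaves rooms $a$ and $b$ of maze $m$. A strategy that uses instruction $1$ in room $a$ never leaves room $a$ of maze $m'$.

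\subsection{Restricted Navigability}

What the agent observes in a state, such as the room in this example, is called a {\em view}. For sets of views $A$, $B$, and $C$, formula $A\rhd_B C$ says that some amnesic strategy is guaranteed to lead from $A$ to $C$, with every view before the arrival belonging to $B$. Our example satisfies $\{a\}\rhd_{\{a\}}\{b\}$ and $\{b\}\rhd_{\{a,b\}}\{c\}$. The two strategies cannot be combined because they compete for room $a$. There is no such competition when the subscripts are disjoint:
$$
A\rhd_B C\to(C\rhd_D E\to A\rhd_{B\cup D}E),\mbox{ where }B\cap D=\varnothing.
$$
Deuser and Naumov~\cite{dn17} proved that, for a finite set of views, this principle and five others form a sound and complete logical system. We give a simpler proof of their theorem.

\subsection{Unknown Mazes}

Our proof shows that the uncertainty in Table~\ref{example table} is the only kind needed. Given a maximal consistent set $X$, we introduce an instruction for each formula $A\rhd_B C\in X$. The instruction comes with a promise that repeating it leads from $A$ to $C$ through $B$. The canonical model is the disjoint union of {\em all} mazes that keep these promises. Hence, every formula $A\rhd_B C\in X$ is true in it by definition.

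It remains to defeat each strategy proposed for a formula $E\rhd_F G\notin X$. As in the example, we may choose the maze {\em after} seeing the strategy. The strategy partitions $F$ into blocks, one for each instruction. The blocks are disjoint, so the above transitivity principle applies to them. This gives a set $D\supseteq G$ from which $G$ is provably reachable through $F$, and a two-line formula then defines a maze that keeps the agent out of $D$ for as long as she stays in $F$.

\subsection{Literature Review}

The only earlier proof known to us is that of Deuser and Naumov~\cite{dn17}.\footnote{Comparisons refer to the arXiv text. We have not consulted~\cite{dn18jlc}, which we understand to be its journal version.} It normalizes formulae into triples of disjoint sets and builds a nondeterministic model with two types of states and three types of transitions. It then analyzes a strategy through a simultaneous recursion on seven families of sets, followed by six claims about a maximal path. Altogether it takes five derivations and twenty-one further lemmas. The proof below takes two derivations and four lemmas. It needs no normalization, no partially executed instructions, and no analysis of terminating paths, and it replaces the recursion with one maximal set of instructions.

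Several ingredients come from~\cite{dn17}: discarding provably empty views, growing the goal set backwards, and obtaining disjoint subscripts from the fact that a strategy assigns only one instruction to each view. The soundness argument is also theirs, and is included to keep the article self-contained. Formulae serve as instructions in Wang's logic of knowing how~\cite{w15} and in Deuser and Naumov's work on unrestricted navigability~\cite{dn18aaai}. Realizing a formula in at most two steps appears both in~\cite{dn17} and in Li and Wang's logic with intermediate constraints~\cite{lw17}, where strategies are sequences of instructions.

Our set $D$ is an analog of the closure of a set of attributes under Armstrong's axioms~\cite{a74}. Joining many counterexamples into one model is familiar from the construction of Armstrong relations~\cite{bdfs84}. Systems with an observable state and a fixed but unknown transition function were studied, in a probabilistic setting, by Raskin and Sankur~\cite{rs14}. Our contribution is the canonical model made of all promise-keeping mazes, together with the explicit maze of Lemma~\ref{true implies provable}. No result of the works above is assumed.

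\subsection{Article Outline}

Sections~\ref{syntax section}, \ref{semantics section}, and~\ref{axioms section} recall the language, the semantics, and the axioms from~\cite{dn17}. Section~\ref{examples section} contains the two derivations. Soundness is shown in Section~\ref{soundness section}, and the new proof of completeness is in Section~\ref{completeness section}. Section~\ref{conclusion section} sums up.

\section{Syntax}\label{syntax section}

Throughout the article, as in~\cite{dn17}, $V$ is a fixed finite set whose elements are called views.

\begin{definition}
Language $\Phi$ consists of the formulae built with connectives $\neg$ and $\to$ from atomic formulae $A\rhd_B C$, where $A,B,C\subseteq V$.
\end{definition}

\section{Semantics}\label{semantics section}

\begin{definition}\label{transition system}
An epistemic transition system $(S,o,I,\{\to_i\}_{i\in I})$ consists of
\begin{enumerate}
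    \item a possibly empty set $S$ of states,
    \item an observation function $o:S\to V$,
    \item a nonempty set $I$ of instructions,
    \item a relation ${\to_i}\subseteq S\times S$ for each $i\in I$.
\end{enumerate}
The system is finite if $S$ and $I$ are finite. It is deterministic if each state has exactly one successor under each relation $\to_i$.
\end{definition}

The condition $I\neq\varnothing$ ensures that strategies exist, which the Reflexivity axiom below requires. It is explicit in~\cite{dn18aaai} and tacit in~\cite{dn17}.

\begin{definition}\label{path}
A strategy is a function $s:V\to I$. A path under $s$ is a nonempty finite or infinite sequence of states $w_0,w_1,\dots$ in which consecutive states satisfy $w_n\to_{s(o(w_n))}w_{n+1}$. It is maximal if it is not a proper prefix of a path under $s$. By $\MaxPath_s(A)$ we denote the set of maximal paths under $s$ with $o(w_0)\in A$.
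\end{definition}

Every path extends to a maximal one by appending successors for as long as possible. For a path $\pi=w_0,w_1,\dots$, we write $o(\pi)$ for the sequence $o(w_0),o(w_1),\dots$.

\begin{definition}\label{until}
A sequence of views $v_0,v_1,\dots$ belongs to $\Until(B,C)$ if it has an element $v_k\in C$ such that $v_n\in B$ for all $n<k$.
\end{definition}

\begin{definition}\label{sat}
In a system $T$, strategy $s$ witnesses $A\rhd_B C$ if $o(\pi)\in\Until(B,C)$ for each $\pi\in\MaxPath_s(A)$. We write $T\vDash A\rhd_B C$ if some strategy witnesses this formula, and extend relation $\vDash$ to $\Phi$ by the classical truth tables.
\end{definition}

\section{Axioms}\label{axioms section}

The logical system of~\cite{dn17} consists of the propositional tautologies in $\Phi$, the Modus Ponens rule, and six axioms:
\begin{enumerate}
    \item Reflexivity: $A \rhd_B C$, where $A \subseteq C$,
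    \item Augmentation: $A \rhd_B C\to (A\cup D) \rhd_B (C\cup D)$,
    \item Transitivity: $A \rhd_B C \to (C \rhd_D E\to A\rhd_{B\cup D} E)$, where $B\cap D=\varnothing$,
    \item Early Bird: $A \rhd_B C\to A \rhd_{B\setminus C} C$,
    \item Trivial Path: $A\rhd_\varnothing B\to (A\setminus B)\rhd_\varnothing \varnothing$,
    \item Path to Nowhere: $A\rhd_B\varnothing\to A\rhd_\varnothing\varnothing$.
\end{enumerate}
Notation $\vdash\phi$ stands for derivability in this system, and $X\vdash\phi$ for derivability from a set of hypotheses $X$.

\section{Examples of Derivations}\label{examples section}

The completeness proof uses two derived principles. The first is monotonicity. The second says that a trip can be confined to any set $P$, provided that leaving $P$ counts as arriving.

\begin{lemma}\label{monotonicity}
$\vdash A\rhd_B C\to A'\rhd_{B'}C$, where $A'\subseteq A$ and $B\subseteq B'$.
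\end{lemma}
\begin{proof}
The Reflexivity axiom gives $\vdash A'\rhd_{B'\setminus B}A$. Sets $B'\setminus B$ and $B$ are disjoint and their union is $B'$. Thus, the lemma follows by the Transitivity axiom.
\end{proof}

\begin{lemma}\label{confine}
$\vdash A\rhd_B C\to (A\cup D)\rhd_P D$, where $C\cup(B\setminus P)\subseteq D$.
\end{lemma}
\begin{proof}
Since $C\subseteq D$, formula $A\rhd_B C$ implies $(A\cup D)\rhd_B D$ by the Augmentation axiom. This implies $(A\cup D)\rhd_{B\setminus D}D$ by the Early Bird axiom. Finally, $B\setminus D\subseteq P$, so Lemma~\ref{monotonicity} applies.
\end{proof}

\section{Soundness}\label{soundness section}

Fix an epistemic transition system $T$. Only the Transitivity axiom needs preparation.

\begin{lemma}\label{switch}
If strategy $s$ witnesses $A\rhd_B C$, then so does each strategy $s'$ that agrees with $s$ on $B$.
\end{lemma}
\begin{proof}
Let $\pi=w_0,w_1,\dots\in\MaxPath_{s'}(A)$. If all views along $\pi$ are in $B$, then $\pi\in\MaxPath_s(A)$, so $o(\pi)\in\Until(B,C)$. Otherwise, let $n$ be the least index with $o(w_n)\notin B$. Then $w_0,\dots,w_n$ is a path under $s$, which extends to some $\pi'\in\MaxPath_s(A)$. Hence, $o(\pi')\in\Until(B,C)$. The index $k$ from Definition~\ref{until} is at most $n$ because $o(w_n)\notin B$. Therefore, the same index shows that $o(\pi)\in\Until(B,C)$.
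\end{proof}

\begin{lemma}\label{transitivity sound}
If $T\vDash A\rhd_B C$, $T\vDash C\rhd_D E$, and $B\cap D=\varnothing$, then $T\vDash A\rhd_{B\cup D}E$.
\end{lemma}
\begin{proof}
Let $s$ agree with a witness of $A\rhd_B C$ on $B$ and with a witness of $C\rhd_D E$ elsewhere. By Lemma~\ref{switch}, strategy $s$ witnesses both formulae. Thus, each path in $\MaxPath_s(A)$ passes through $B$ until it reaches $C$. Its suffix from that point belongs to $\MaxPath_s(C)$, and so passes through $D$ until it reaches $E$.
\end{proof}

\begin{theorem}\label{soundness}
Each formula $\phi$ such that $\vdash\phi$ is true in every epistemic transition system.
\end{theorem}
\begin{proof}
Tautologies are true and Modus Ponens preserves truth, so it suffices to check the six axioms. For Reflexivity, take any strategy and $k=0$ in Definition~\ref{until}. For Augmentation, keep the strategy and take $k=0$ for the paths that start in $D$. Transitivity is Lemma~\ref{transitivity sound}. For Early Bird, keep the strategy and take the least $k$ with $v_k\in C$. The premise of Trivial Path implies that no state has a view in $A\setminus B$, and the premise of Path to Nowhere implies that no state has a view in $A$. In both cases the conclusion holds vacuously.
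\end{proof}

\section{Completeness}\label{completeness section}

Fix a maximal consistent set $X\subseteq\Phi$. We construct a finite deterministic system $T(X)$ that satisfies exactly the formulae provable from $X$.

\subsection{Valid Views}

We first set aside the views that $X$ declares to be empty.

\begin{definition}\label{valid}
Let $N\subseteq V$ be maximal under inclusion such that $X\vdash N\rhd_\varnothing\varnothing$, and let $\Valid=V\setminus N$.
\end{definition}

Such a set exists because $V$ is finite and $\vdash\varnothing\rhd_\varnothing\varnothing$ by the Reflexivity axiom.

\begin{lemma}\label{valid lemma}
If $X\vdash A\rhd_B C$, then
\begin{enumerate}
    \item $C\subseteq N$ implies $A\subseteq N$,
    \item $A\cap\Valid\subseteq B\cup C$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $C\subseteq N$, then $X\vdash(A\cup N)\rhd_B N$ by the Augmentation axiom. Since $X\vdash N\rhd_\varnothing\varnothing$, the Transitivity axiom gives $X\vdash(A\cup N)\rhd_B\varnothing$. Hence, $X\vdash(A\cup N)\rhd_\varnothing\varnothing$ by the Path to Nowhere axiom. Therefore, $A\subseteq N$ by the maximality of $N$.

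For item 2, let $D=B\cup C$. Then $X\vdash(A\cup D)\rhd_\varnothing D$ by Lemma~\ref{confine}. Thus, $X\vdash(A\setminus D)\rhd_\varnothing\varnothing$ by the Trivial Path axiom. Item 1, applied to this formula, gives $A\setminus D\subseteq N$.
\end{proof}

\subsection{Instructions}

\begin{definition}\label{canonical I}
$I=\{(A,B,C)\;|\;X\vdash A\rhd_B C\}$.
\end{definition}

Set $I$ is finite, and it is nonempty by the Reflexivity axiom. We denote the components of an instruction $i$ by $A_i$, $B_i$, and $C_i$.

\subsection{States, Observation Function, and Transitions}

A maze says where each instruction leads from each valid view. The only requirement is that each instruction, when repeated, keeps its promise.

\begin{definition}\label{maze}
A maze is a family $m=\{m_i\}_{i\in I}$ of functions $m_i:\Valid\to\Valid$ such that, for each $i\in I$ and each $a\in A_i\cap\Valid$, the sequence
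$$a,\;m_i(a),\;m_i(m_i(a)),\;\dots$$
belongs to $\Until(B_i,C_i)$.
\end{definition}

\begin{definition}\label{canonical system}
System $T(X)$ has set of instructions $I$. Its states are all pairs $(v,m)$, where $v\in\Valid$ and $m$ is a maze. Its observation function is $o(v,m)=v$, and its transitions are $(v,m)\to_i(m_i(v),m)$.
\end{definition}

This system is finite and deterministic.

\subsection{Provability Implies Satisfiability}

\begin{lemma}\label{provable implies true}
If $X\vdash A\rhd_B C$, then $T(X)\vDash A\rhd_B C$.
\end{lemma}
\begin{proof}
Triple $(A,B,C)$ is an instruction. By Definitions~\ref{maze} and~\ref{canonical system}, the strategy that always uses this instruction witnesses $A\rhd_B C$.
\end{proof}

\subsection{Satisfiability Implies Provability}

The next lemma produces a set $D$ from which the goal is provably reachable. The lemma after it shows that no strategy can succeed from a view outside of $D$.

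\begin{lemma}\label{closure}
For any $F,G\subseteq V$ and any pairwise disjoint subsets $\{F_i\}_{i\in I}$ of $F$, there is a set $D\subseteq V$ such that
\begin{enumerate}
    \item $N\cup G\subseteq D$,
    \item $X\vdash D\rhd_F G$,
    \item for each $i\in I$, if $C_i\cup(B_i\setminus F_i)\subseteq D$, then $A_i\subseteq D$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $J\subseteq I$, let $D(J)=N\cup G\cup\bigcup_{j\in J}A_j$ and $F(J)=\bigcup_{j\in J}F_j$. Choose a set $J$ that is maximal under inclusion such that
\begin{equation}\label{good}
X\vdash D(J)\rhd_{F(J)}G.
\end{equation}
This is possible because $I$ is finite and the empty set satisfies~(\ref{good}), by the Augmentation axiom applied to $N\rhd_\varnothing\varnothing$. Let $D=D(J)$. Item 1 is immediate, and item 2 follows from~(\ref{good}) by Lemma~\ref{monotonicity}.

Suppose that item 3 fails for some $i$. Then $X\vdash(A_i\cup D)\rhd_{F_i}D$ by Definition~\ref{canonical I} and Lemma~\ref{confine}. Also, $i\notin J$ because $A_i\nsubseteq D$, so $F_i$ is disjoint from $F(J)$. Hence, $X\vdash(A_i\cup D)\rhd_{F_i\cup F(J)}G$ by~(\ref{good}) and the Transitivity axiom. This is statement~(\ref{good}) for the set $J\cup\{i\}$, which contradicts the maximality of $J$.
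\end{proof}

\begin{lemma}\label{true implies provable}
If $T(X)\vDash E\rhd_F G$, then $X\vdash E\rhd_F G$.
\end{lemma}
\begin{proof}
Let strategy $s$ witness $E\rhd_F G$, and let $D$ be given by Lemma~\ref{closure} for the pairwise disjoint sets
$$F_i=\{v\in F\;|\;s(v)=i\}.$$
Since $X\vdash D\rhd_F G$, by Lemma~\ref{monotonicity} it suffices to show that $E\subseteq D$. Suppose that there is a view $e\in E\setminus D$. For each $i\in I$, choose views $c_i\notin N$ and $u_i\notin D$ as follows:
\begin{enumerate}
    \item[(a)] if $A_i\nsubseteq N$, take $c_i$ from $C_i$; otherwise, let $c_i=e$;
    \item[(b)] if $A_i\nsubseteq D$, take $u_i$ from $C_i\cup(B_i\setminus F_i)$; otherwise, let $u_i=e$.
\end{enumerate}
These choices are possible by item 1 of Lemma~\ref{valid lemma} and item 3 of Lemma~\ref{closure}, respectively. Views $e$, $c_i$, and $u_i$ are valid because $N\subseteq D$. For $v\in\Valid$, define
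\begin{equation}\label{trap}
m_i(v)=
\begin{cases}
u_i, & \mbox{if $v\in F_i\setminus D$},\\
c_i, & \mbox{otherwise}.
\end{cases}
\end{equation}

{\em Family $m=\{m_i\}_{i\in I}$ is a maze.} Let $a\in A_i\cap\Valid$. Then $c_i\in C_i$ by~(a). If $a\in C_i$, then the condition of Definition~\ref{maze} holds at once, so by item 2 of Lemma~\ref{valid lemma} we may assume that $a\in B_i$. If $a\notin F_i\setminus D$, then $m_i(a)=c_i\in C_i$. Otherwise, $m_i(a)=u_i$ and $a\in A_i\setminus D$. Thus, by~(b), either $u_i\in C_i$, or else $u_i\in B_i\setminus F_i$ and so $m_i(u_i)=c_i\in C_i$. In every case, repeating $m_i$ leads from $a$ to $C_i$ through $B_i$.

{\em Strategy $s$ fails in maze $m$.} Let $(v_0,m),(v_1,m),\dots$ be the infinite path under $s$ with $v_0=e$. It belongs to $\MaxPath_s(E)$. Hence, there is $k$ such that $v_k\in G$ and $v_n\in F$ for all $n<k$. Whenever $v_n\in F\setminus D$, we have $v_n\in F_i\setminus D$ for $i=s(v_n)$, and so $v_{n+1}=u_i\notin D$ by~(\ref{trap}). Since $v_0\notin D$, induction gives $v_k\notin D$. This contradicts $G\subseteq D$.
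\end{proof}

\subsection{Completeness: The Final Steps}

\begin{theorem}\label{completeness}
If $T\vDash\phi$ for every finite deterministic epistemic transition system $T$, then $\vdash\phi$. In particular, each formula true in all epistemic transition systems is provable.
\end{theorem}
\begin{proof}
If $\nvdash\phi$, then $\neg\phi$ belongs to some maximal consistent set $X$. For each $\psi\in\Phi$, we have $T(X)\vDash\psi$ if and only if $X\vdash\psi$. For atomic formulae, this is Lemmas~\ref{provable implies true} and~\ref{true implies provable}. It extends to all formulae by induction, because provability from a maximal consistent set obeys the truth tables for $\neg$ and $\to$. Therefore, $\phi$ is false in the finite deterministic system $T(X)$.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have reproved the soundness and the completeness of the Deuser--Naumov axioms for restricted navigability by amnesic strategies over a finite set of views. The simplification comes from putting all promise-keeping mazes into the canonical model, so that each strategy can be refuted in a maze made for it. The proof also shows that nondeterministic and terminating transitions have no effect on this logic. Every unprovable formula already fails for an agent who always sees her room and is unsure only about which of finitely many deterministic mazes she is in.

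\end{document}
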